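\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs,xspace}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\CB}{\mathcal{C}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\adr}{\operatorname{adr}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\pre}[2]{\langle #1\rangle_{#2}}
\newcommand{\half}{[\tfrac12,\tfrac12]}

\begin{document}

\title{Tight Deterministic Time Bounds for Statistical Reasoning in
Description Logics over Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Satisfiability in Statistical \EL and Statistical \ALC is known to be
{\sc ExpTime}-complete. We determine its deterministic time complexity up to a
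polynomial factor, measured in the number $n$ of concept names of a knowledge
base in normal form. Satisfiability and entailment can be solved in time $2^n$
times a polynomial in the input size. Conversely, every deterministic word RAM
algorithm needs $2^n/n^{O(1)}$ steps in the worst case, already for Statistical
\EL with one role name and $n+O(\log n)$ axioms. The lower bound rests on no
complexity-theoretic assumption.
\end{abstract}

\section{Introduction}

Much of our knowledge about a population comes as proportions: most carriers of
a gene develop a certain condition, or few patients react to a drug. In
Halpern's classification~\cite{Hal90}, such statements belong to probabilistic
logics of type~1. Pe\~naloza and Potyka~\cite{PP17} added them to the
description logic \ALC, as conditionals that bound the relative frequency of one
concept within another in a finite domain. For the sublogic Statistical \EL,
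they showed that satisfiability is {\sc NP}-hard and in {\sc NExpTime}. Their
algorithm takes a knowledge base in normal form with $n$ concept names. It
solves integer programs that have one variable for each of the $2^n$ sets of
names, which are called types.

The gap between these bounds has since been closed. Baader and Ecke~\cite{BE17}
placed Statistical \ALC in {\sc ExpTime}, and Bednarczyk~\cite{Bed21} proved
that Statistical \EL is {\sc ExpTime}-hard. However, completeness for
{\sc ExpTime} does not determine the exponent. It allows that linear programming
over the types makes a high power of $2^n$ unavoidable. It equally allows an
algorithm that runs in time $1.01^n$ and never looks at most types. Questions of
this kind are usually answered only under an assumption such as the Strong
Exponential Time Hypothesis.

We answer the question for deterministic algorithms on the word RAM, without any
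such assumption. For a knowledge base $\K$ in normal form with $n$ concept
names, we decide satisfiability and compute tight entailed intervals in time
$2^n\cdot|\K|^{O(1)}$, even in Statistical \ALC (Theorem~\ref{thm:upper}). We
then show that there is a constant $c$ such that every algorithm for Statistical
\EL needs $2^n/n^c$ steps on some input with $n$ names, for all large $n$
(Theorem~\ref{thm:lower}). The hard inputs have one role name and $n+O(\log n)$
axioms. Only $O(\log n)$ of the axioms are conditionals, and these use only the
numbers $0$ and $\frac12$. Thus, up to a polynomial factor, statistical
reasoning costs exactly as much as listing the types once.

Section~\ref{sec:alc} recalls the logics and fixes the machine model.
Section~\ref{sec:upper} contains the algorithm. In Section~\ref{sec:cube} we
simulate a RAM by small rule systems over bit strings, adapting the cyclic
circuits of~\cite{HKO23,Hea23}. In Section~\ref{sec:el} we express these systems
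in Statistical \EL and derive the lower bound.

\section{Statistical \ALC}
\label{sec:alc}

We use the definitions of~\cite{PP17}. \ALC concepts are formed from concept
names and $\top$ by means of $\neg C$, $C\sqcap D$ and $\exists r.C$, where $r$
is a role name. \EL concepts are those without negation, and \emph{Boolean}
concepts are those without role names. An interpretation $\I$ has a finite,
non-empty domain and evaluates concepts in the usual way. We write $[C]^\I$ for
the number of elements of $C^\I$.

\begin{definition}[Statistical KB]
A \emph{conditional} has the form $(C\mid D)[\ell,u]$, with concepts $C,D$ and
rationals $0\le\ell\le u\le1$ written in binary. It holds in $\I$ if
\[
\ell\cdot[D]^\I\le[C\sqcap D]^\I\le u\cdot[D]^\I .
\]
A \emph{general concept inclusion} (GCI) $C\sqsubseteq D$ holds in $\I$ if
$C^\I\subseteq D^\I$. A \emph{knowledge base} (KB) $\K=(\TB,\CB)$ consists of a
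finite set $\TB$ of GCIs, the TBox, and a finite set $\CB$ of conditionals. An
interpretation in which all these \emph{axioms} hold is a \emph{model} of $\K$.
\end{definition}

\begin{example}
\label{ex:half}
The conditionals $(A\mid\top)\half$, $(B\mid\top)\half$ and $(A\mid B)[0,0]$
make $A$ and $B$ disjoint halves of the domain. Hence $B$ is the complement of
$A$ in every model, although no negation is used. This is the source of hardness
in~\cite{PP17,Bed21}.
\end{example}

There are three reasoning problems.

\paragraph{\bf Satisfiability:} Decide whether $\K$ is \emph{consistent}, that
is, has a model.

\paragraph{\bf l-Entailment:} Decide whether a given conditional holds in all
models of $\K$.

\paragraph{\bf p-Entailment:} Given a query $(C\mid D)$, compute the infimum and
supremum of $[C\sqcap D]^\I/[D]^\I$ over the models of $\K$ with $[D]^\I>0$, or
report that there is no such model.

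\begin{definition}[Normal Form]
A statistical \EL KB is in \emph{normal form} if its axioms have the shapes
\[
A_1\sqcap A_2\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad
\exists r.A\sqsubseteq B,\qquad (A\mid B)[\ell,u],
\]
where $A,A_1,A_2,B$ are concept names or $\top$. A statistical \ALC KB is in
\emph{normal form} if its axioms have the more general shapes
\[
\varphi\sqsubseteq\psi,\qquad \varphi\sqsubseteq\exists r.\psi,\qquad
\exists r.A\sqsubseteq\psi,\qquad(\varphi\mid\psi)[\ell,u],
\]
where $\varphi,\psi$ are Boolean concepts and $A$ is a concept name or $\top$.
\end{definition}

The normal form for \EL is that of~\cite{PP17}. In it, we abbreviate
$A\sqcap A\sqsubseteq B$ by $A\sqsubseteq B$. Every KB can be normalized by
naming subconcepts, and for \ALC two new names per existential restriction
suffice. In the same way, we assume that queries consist of Boolean concepts
over the names of $\K$. Throughout, $n$ is the number of concept names
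\emph{after} normalization, and $|\K|$ is the bit length of the input, including
the query if there is one. Logarithms are binary.

To speak about exponents we need a machine model. A \emph{word RAM} with word
length $w$ has a finite program, finitely many registers and $2^w$ memory cells.
Each register and cell holds $w$ bits. The instructions have unit cost. They are
assignments of constants, addition, subtraction and multiplication modulo $2^w$,
integer division, bitwise operations, shifts, conditional jumps, indirect load
and store, accept and reject. An \emph{algorithm} is a deterministic program
together with an integer $\kappa\ge1$. On input $\K$ it runs with word length
\[
w=\kappa\cdot\max\{n,\lceil\log|\K|\rceil\},
\]
so that a suitable $\kappa$ lets it address $2^{O(n)}\cdot|\K|^{O(1)}$ cells.
Initially $w$ is in a register, and a self-delimiting encoding of the input
occupies the first cells, one bit per cell. Everything else is zero.

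\section{Reasoning in Statistical \ALC}
\label{sec:upper}

Let $\K=(\TB,\CB)$ be a statistical \ALC KB in normal form, and let $N$ be its
set of $n$ concept names. A \emph{type} is a set $\theta\subseteq N$, which we
also read as a truth assignment. We write $[\varphi]_\theta\in\{0,1\}$ for the
truth value of $\varphi$ under $\theta$. As in~\cite{BE17}, we eliminate types
for logical and for numerical reasons. The point is to do so with only
polynomial work per type in total.

A type is \emph{admissible} if it satisfies the Boolean GCIs of $\TB$, and
satisfies $\varphi\sqsubseteq\chi$ whenever $\TB$ contains both
$\varphi\sqsubseteq\exists r.\psi$ and $\exists r.\top\sqsubseteq\chi$. The
names allowed at an $r$-successor of an element of type $\theta$ are
\[
M_r(\theta):=\{A\in N\mid \theta\models\chi\text{ for all }
\exists r.A\sqsubseteq\chi\in\TB\}.
\]
Let $d:=2|\CB|$. The vector $v(\theta)\in\mathbb{Q}^d$ has, for each
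$(\varphi\mid\psi)[\ell,u]\in\CB$, the two entries
\[
[\varphi\sqcap\psi]_\theta-\ell\,[\psi]_\theta
\qquad\text{and}\qquad
u\,[\psi]_\theta-[\varphi\sqcap\psi]_\theta .
\]

\begin{definition}[Closed, Balanced]
A set $S$ of types is \emph{closed} if its members are admissible and, for all
$\theta\in S$ and $\varphi\sqsubseteq\exists r.\psi\in\TB$ with
$\theta\models\varphi$, there is a \emph{witness} $\tau\in S$ with
$\tau\models\psi$ and $\tau\subseteq M_r(\theta)$. It is \emph{balanced} if
$\sum_{\theta\in S}x_\theta v(\theta)\ge0$ for some rationals $x_\theta>0$.
\end{definition}

\begin{lemma}
\label{lem:models}
Let $(x_\theta)$ be a non-zero vector of natural numbers. $\K$ has a model with
exactly $x_\theta$ elements of each type $\theta$ iff
$\{\theta\mid x_\theta>0\}$ is closed and $\sum_\theta x_\theta v(\theta)\ge0$.
\end{lemma}
\begin{proof}
The inequality restates the conditionals. In a model of $\TB$, all realized
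types are admissible, and the types of role successors provide witnesses.
Conversely, take $x_\theta$ elements of each type $\theta$. For every
$\varphi\sqsubseteq\exists r.\psi\in\TB$ and every element satisfying $\varphi$,
add one $r$-edge to an element whose type is a witness. The GCIs
$\exists r.A\sqsubseteq\chi$ with $A\in N$ then hold by the definition of $M_r$.
The Boolean GCIs and those of the form $\exists r.\top\sqsubseteq\chi$ hold by
admissibility. \qed
\end{proof}

Both properties hold for the empty set and are preserved by unions. So there is
a greatest closed and balanced set $S^*$. By Lemma~\ref{lem:models}, it consists
of the types that are realized in some model. In particular, $\K$ is consistent
iff $S^*\neq\emptyset$.

Searching for witnesses by comparing all pairs of types would take $4^n$ steps.
We avoid this by propagating information along the subset lattice.

\begin{lemma}
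\label{lem:closed}
The greatest closed subset of a set $S$ of admissible types can be computed in
time $2^n\cdot|\K|^{O(1)}$.
\end{lemma}
\begin{proof}
We use propositional variables $\nm{out}(\theta)$ and $\nm{none}(\psi,M)$, where
$\theta,M\subseteq N$ and $\psi$ occurs in a GCI
$\varphi\sqsubseteq\exists r.\psi$. Consider the Horn clauses
\begin{align*}
&\nm{out}(\theta) &&\text{if }\theta\notin S,\\
&\nm{out}(\theta)\leftarrow\nm{none}(\psi,M_r(\theta))
  &&\text{if }\varphi\sqsubseteq\exists r.\psi\in\TB,\ \theta\models\varphi,\\
&\nm{none}(\psi,M)\leftarrow
  \textstyle\bigwedge_{A\in M}\nm{none}(\psi,M\setminus\{A\})
  &&\text{if }M\not\models\psi,\\
&\nm{none}(\psi,M)\leftarrow\nm{out}(M)\wedge
  \textstyle\bigwedge_{A\in M}\nm{none}(\psi,M\setminus\{A\})
  &&\text{if }M\models\psi .
\end{align*}
Their total size is $2^n\cdot|\K|^{O(1)}$, and unit propagation finds their
least model in linear time~\cite{DG84}. By induction on $|M|$, the variable
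$\nm{none}(\psi,M)$ is true in this model iff $\nm{out}(\tau)$ is true for all
$\tau\subseteq M$ with $\tau\models\psi$. Hence the types that are not out form
a closed subset of $S$.

Now let $S'\subseteq S$ be closed. Make $\nm{out}$ true exactly outside $S'$,
and make $\nm{none}(\psi,M)$ true iff $S'$ contains no $\tau\subseteq M$ with
$\tau\models\psi$. This satisfies all clauses. So no member of $S'$ is out in
the least model. \qed
\end{proof}

For the numerical part we use the ellipsoid method in the following
form~\cite[Theorem~6.4.9]{GLS88}. Suppose that a polyhedron in $k$ variables is
defined by rational inequalities of bit length at most $B$ each. Suppose also
that an oracle either confirms that a given point is in the polyhedron or
returns a violated inequality. Then one can test for emptiness, find a point,
and optimize a linear function exactly, in oracle time polynomial in $k$, $B$
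and the length of the function. Our systems have at most $d+1$ variables and
$2^n+d+1$ inequalities of polynomial length. An oracle that scans all
inequalities therefore solves them in time $2^n\cdot|\K|^{O(1)}$.

\begin{lemma}
\label{lem:balanced}
Given a set $S$ of types, in time $2^n\cdot|\K|^{O(1)}$ we can either confirm
that $S$ is balanced, or find a set $S'\subseteq S$ that contains every balanced
subset of $S$ and satisfies
$\dim\operatorname{span}v(S')<\dim\operatorname{span}v(S)$.
\end{lemma}
\begin{proof}
Let $\bar v:=\sum_{\theta\in S}v(\theta)$. This vector has polynomial bit
length. Since weights can be scaled to be at least $1$, the set $S$ is balanced
iff $\sum_{\theta\in S}z_\theta v(\theta)\ge-\bar v$ has a solution $z\ge0$. By
Farkas' lemma, this fails iff there is a $y\in\mathbb{Q}^d$ with
\[
y\ge0,\qquad y\cdot\bar v\le-1,\qquad
y\cdot v(\theta)\le0\quad\text{for all }\theta\in S .
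\]
We search for such a $y$. If it exists, let
$S':=\{\theta\in S\mid y\cdot v(\theta)=0\}$. The hyperplane orthogonal to $y$
contains $v(S')$ but not $\bar v$, so the dimension drops. If a subset of $S$ is
balanced by weights $x_\theta>0$, then
$\sum_\theta x_\theta\,(y\cdot v(\theta))\ge0$. No term of this sum is positive.
So all terms vanish, and the subset lies in $S'$. \qed
\end{proof}

\begin{example}
In Example~\ref{ex:half}, let $y$ give weight $1$ to the lower bounds of the
first two conditionals and weight $2$ to the upper bound of the third. Then
$y\cdot v(\theta)=[A]_\theta+[B]_\theta-2[A\sqcap B]_\theta-1$. A single step
removes all types that contain both or neither of $A$ and $B$, however many
other names there are.
\end{example}

\begin{theorem}
\label{thm:upper}
For statistical \ALC KBs $\K$ in normal form with $n$ concept names,
satisfiability, l-entailment and p-entailment can be solved in deterministic
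time $2^n\cdot|\K|^{O(1)}$.
\end{theorem}
\begin{proof}
Start with all admissible types. Apply Lemmas~\ref{lem:closed}
and~\ref{lem:balanced} in turn until the latter confirms that the current set is
balanced. No member of $S^*$ is ever removed, and the final set is closed and
balanced, so it equals $S^*$. The dimension is at most $d$ at the start and
drops in every round but the last. Hence there are at most $d+1$ rounds. This
settles satisfiability.

Consider a query $(C\mid D)$. If no type in $S^*$ satisfies $D$, then $D$ is
empty in all models. Otherwise, we claim that the supremum is the value of the
following linear program, where $\theta$ ranges over $S^*$:
\[
\max\sum_\theta x_\theta[C\sqcap D]_\theta\quad\text{subject to}\quad
\sum_\theta x_\theta[D]_\theta=1,\quad\sum_\theta x_\theta v(\theta)\ge0,
\quad x\ge0 .
\]
Dividing the type counts of a model by $[D]^\I$ gives a feasible point whose
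value is the ratio in that model. Conversely, let $x$ be a rational optimum and
let $x^*$ be positive weights that balance $S^*$. For rational $\varepsilon>0$,
Lemma~\ref{lem:models} turns an integer multiple of $x+\varepsilon x^*$ into a
model. Its ratio tends to the value of $x$ as $\varepsilon\to0$, which proves
the claim.

We compute the value from the dual program. It has $d+1$ variables and minimizes
$\lambda$ subject to $y\ge0$ and
$\lambda[D]_\theta-y\cdot v(\theta)\ge[C\sqcap D]_\theta$ for all
$\theta\in S^*$. The infimum is one minus the supremum for $(\neg C\mid D)$.
Finally, $(C\mid D)[\ell,u]$ is l-entailed iff $D$ is empty in all models or
both values lie in $[\ell,u]$. \qed
\end{proof}

\section{Cube Programs}
\label{sec:cube}

For a matching lower bound, a KB with $n$ names must describe $2^n/n^{O(1)}$
steps of a RAM. This leaves room for one time stamp and only $O(\log n)$ further
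names. We cannot store a memory address next to the time stamp, and we cannot
even represent each bit by a name and its complement. We deal with both
obstacles in a simple rule language.

We identify a \emph{point} $x\in\{0,1\}^m$ with the number $\sum_{i<m}x_i2^i$.
The point $x[i{:=}b]$ results from setting bit $i$ to $b$, and $x\oplus2^i$ from
flipping it.

\begin{definition}[Cube Program]
A \emph{cube program} of dimension $m$ is a finite set of rules over unary
predicates, of the forms
\[
q(x)\leftarrow x_i=b,\qquad q(x)\leftarrow p_0(x)\wedge p_1(x),\qquad
q(x)\leftarrow p(x[i{:=}b]),
\]
where $i<m$ and $b\in\{0,1\}$ are constants and $x$ ranges over all points. We
call these rules \emph{tests}, \emph{conjunctions} and \emph{moves}. The program
\emph{accepts} if $\nm{goal}(0)$ is derivable, for a distinguished predicate
$\nm{goal}$. It is \emph{monotone} if all its tests have $b=0$.
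\end{definition}

With auxiliary predicates, we can mix tests and atoms $p(x)$ and $p(x[i{:=}b])$
in one rule body. This does not affect monotonicity. In general programs we can
also refer to $p(x\oplus2^i)$, through the two rules
$f(x)\leftarrow x_i=b\wedge p(x[i{:=}1-b])$. Likewise, the rules
\[
f_i(x)\leftarrow x_i=1\wedge p(x[i{:=}0]),\qquad
f_i(x)\leftarrow x_i=0\wedge f_{i+1}(x[i{:=}1])\qquad(i<m)
\]
derive $f_0(x)$ iff $x>0$ and $p(x-1)$ is derivable.

We now fix numbers $3\le m\le n\le w\le n^2$ and a RAM program $P$ whose code
has at most $\log n$ bits. \emph{The run of $P$} is its computation with word
length $w$ that starts with the code of $P$, $n$ and $w$ in three registers and
zeros everywhere else. Put
\[
T:=2^{m-1},\qquad L:=\lfloor(T-1)/(w+1)\rfloor .
\]
A string, circuit or cube program is \emph{uniform} if one fixed Turing machine
prints it in space $O(\log n)$, given $(P,n,w,m)$ in binary. Uniform objects
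have size polynomial in $n$. All hidden constants are independent of $P$.

Our aim is a uniform monotone program that simulates $L$ steps of the run. The
plan of the next three lemmas comes from~\cite{HKO23,Hea23}: arrange that every
stored item is read at most once, and then route the reads through a permutation
network as they arise. We give full proofs because we need the network to be
described by a cube program.

\begin{lemma}
\label{lem:once}
There are a uniform bit string $\sigma_0$ and uniform circuits $F$ and $\adr$
such that the equations
\[
s_t=\adr(\sigma_t)\ \ (t<T),\qquad
\sigma_{t+1}=F(\sigma_t,\sigma_{s_t})\ \ (t<T-1),
\]
together with $\sigma_s=0\cdots0$ for $T\le s<2T$, define sequences with the
following properties.
\begin{enumerate}
\item For all $t<T$, either $s_t\le t$ or $T\le s_t<2T$.
\item The numbers $s_0,\dots,s_{T-1}$ are pairwise distinct.
\item Some $\sigma_t$ has first bit $1$ iff the run of $P$ accepts within $L$
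steps.
\end{enumerate}
\end{lemma}
\begin{proof}
The string $\sigma_t$ holds an acceptance flag as its first bit, the time $t$,
the registers and program counter of $P$, a phase in $\{0,\dots,w\}$, a current
pointer $p$, and one \emph{record}. Pointers have $m$ bits. A pointer $s>0$
refers to the record in $\sigma_s$, and $0$ is the null pointer. A record is a
pair of pointers or a word. The memory of $P$ is represented by a binary tree of
records of depth $w$, with the contents of the cells at the leaves. A null
pointer stands for a subtree whose cells are all zero. Initially the phase is
$0$ and $p$ is null. We let $s_t:=p$ if $p\ne0$, and $s_t:=T+t$ otherwise. In
the second case the record that is read is all zero, as it should be.

One instruction is simulated by a round of $w+1$ steps, which starts with $p$
pointing to the root. Let $a$ be the address that the instruction accesses, or
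$0$ if there is none or $P$ has halted. In phase $i<w$, at time $t$, we read a
pair $(p_0,p_1)$. The record of $\sigma_{t+1}$ is this pair with $p_{a_i}$
replaced by $t+2$, and the current pointer becomes the old $p_{a_i}$. In phase
$w$ we read the content of cell $a$ and execute the instruction, setting the
flag if it accepts. The record of $\sigma_{t+1}$ is the possibly changed content
of the cell. The current pointer becomes $t+1-w$, which refers to the first
record of this round.

At the start of each round, the records reachable from $p$ form a tree that
represents the memory. All of them have been created, and none has been read.
Indeed, a round reads the records on one branch, once each, and replaces them by
new ones, while the rest of the tree stays untouched. This invariant gives
properties 1 and~2. Property~3 holds because the $k$-th round ends with
$\sigma_{k(w+1)}$. The circuits consist of the schoolbook circuits for
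arithmetic, comparison and selection, with one block for each instruction of
$P$. They can be printed in logarithmic space. \qed
\end{proof}

We will keep $\sigma_t$ at the point $t$. The \emph{request} made at time $t$
must then travel to the point $s_t$ and bring back $\sigma_{s_t}$. Its route may
depend on earlier requests only. Let $\pre{s}{j}$ be the $m$-bit number $s$ with
all but its $j$ leading bits set to zero, and let $b_j(s)$ be the $(j+1)$-th
leading bit of $s$. For $t<T$ and $0\le j\le m$, define
\[
\pos_j(t):=\pre{s_t}{j}+\bigl|\{t'<t\mid\pre{s_{t'}}{j}=\pre{s_t}{j}\}\bigr| .
\]
By property~2, the second summand is smaller than $2^{m-j}$. Hence $\pos_j(t)$
has the same $j$ leading bits as $s_t$, and $\pos_j$ is injective. Moreover,
$\pos_0(t)=t$ and $\pos_m(t)=s_t$.

A request moves from $\pos_j(t)$ to $\pos_{j+1}(t)$ by correcting one bit at a
time. For $j<m$ and $0\le i\le m$, let $\pos_{j,i}(t)$ take its $i$ lowest bits
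from $\pos_{j+1}(t)$ and the others from $\pos_j(t)$. The next lemma is the
classical packing property of the butterfly network~\cite{Lei92}.

\begin{lemma}
\label{lem:collision}
If $t<t'<T$ and $b_j(s_t)=b_j(s_{t'})$, then $\pos_{j,i}(t)\ne\pos_{j,i}(t')$.
\end{lemma}
\begin{proof}
Suppose that the two points coincide. Their $j$ leading bits are those of $s_t$
and of $s_{t'}$, so $\pre{s_t}{j+1}=\pre{s_{t'}}{j+1}$. For $k\in\{j,j+1\}$, the
gap $g_k:=\pos_k(t')-\pos_k(t)$ therefore counts the $t''$ with $t\le t''<t'$
and $\pre{s_{t''}}{k}=\pre{s_t}{k}$. Thus $1\le g_{j+1}\le g_j$. Agreement on
the high bits gives $g_j<2^i$. Agreement on the low bits shows that $2^i$
divides $g_{j+1}$. This is a contradiction. \qed
\end{proof}

To express the routing, we let predicates carry data. A \emph{channel} $Z$ may
hold a bit string $Z(x)$ of fixed length at each point $x$. An \emph{assignment}
has the form ``$Z(x):=f$ if $g$''. Here $f$ and $g$ are circuits whose inputs
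are $x$ and the values of specified channels at $x$, $x-1$ or $x\oplus2^i$.
Initially no channel has a value. An assignment produces a value at $x$ once all
its inputs have values and $g$ is true. A set of assignments is
\emph{unambiguous} if it never produces two different values for the same
$Z(x)$.

Assignments translate into rules as follows. We use a predicate $Z_{k,b}$ for
``bit $k$ of $Z$ is $b$'' and predicates $\Gamma_0,\Gamma_1$ for each gate
$\Gamma$. The predicates of an input gate are derived from the corresponding
tests or channel predicates. Every other gate is binary and gets one conjunction
for each row of its truth table. We derive $Z_{k,b}(x)$ from output $k$ of $f$
being $b$ and the output of $g$ being $1$. By adding tautologies, we make sure
that every input of the assignment is wired into $g$.

For an unambiguous set, $Z_{k,b}(x)$ is derivable iff $Z(x)$ receives a value
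whose bit $k$ is $b$. The ``if'' direction follows by evaluating the circuits.
For the converse, use induction on derivations. A derivation of $Z_{k,b}(x)$
contains a derivation for every input bit of the assignment. So all inputs have
values, and the input bits used belong to these unique values. Hence all gates
in the derivation are evaluated correctly, and the assignment applies.

\begin{table}[tb]
\caption{Assignments for all $i,j<m$, $b\in\{0,1\}$ and both choices of
$x'\in\{x,x\oplus2^i\}$. Here $e_0=(1,0)$ and $e_1=(0,1)$, and all numbers have
$m$ bits.}
\label{tab:assign}
\centering\small
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{}}
\toprule
S1 & $\nm{State}(x):=\sigma_0$ & if $x=0$\\
S2 & $\nm{State}(x):=0\cdots0$ & if $x\ge T$\\
S3 & $\nm{State}(x):=F(\nm{State}(x-1),\nm{Ans}_0(x-1))$ & if $0<x<T$\\
\midrule
R1 & $\nm{Req}_0(x):=\adr(\nm{State}(x))$ & if $x<T$\\
R2 & $\nm{Cnt}_j(x):=e_b$ & if $b_j(\nm{Req}_j(x))=b$, $2^{m-j}\mid x$\\
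R3 & $\nm{Cnt}_j(x):=\nm{Cnt}_j(x-1)+e_b$
   & if $b_j(\nm{Req}_j(x))=b$, $2^{m-j}\nmid x$\\
R4 & $\nm{Go}_{j,b,0}(x):=(s,\pre{s}{j+1}+k_b-1)$
   & if $\nm{Req}_j(x)=s$, $b_j(s)=b$,\\
   & & \quad$\nm{Cnt}_j(x)=(k_0,k_1)$\\
R5 & $\nm{Go}_{j,b,i+1}(x):=(s,z)$ & if $\nm{Go}_{j,b,i}(x')=(s,z)$, $z_i=x_i$\\
R6 & $\nm{Req}_{j+1}(x):=s$ & if $\nm{Go}_{j,b,m}(x)=(s,z)$\\
\midrule
A1 & $\nm{Ans}_m(x):=\nm{State}(x)$ & if $\nm{Req}_m(x)$ has a value\\
A2 & $\nm{Back}_{j,b,m}(x):=\nm{Ans}_{j+1}(x)$
   & if $\nm{Go}_{j,b,m}(x)$ has a value\\
A3 & $\nm{Back}_{j,b,i}(x):=\nm{Back}_{j,b,i+1}(x')$
   & if $\nm{Go}_{j,b,i}(x)=(s,z)$, $z_i=x'_i$\\
A4 & $\nm{Ans}_j(x):=\nm{Back}_{j,b,0}(x)$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:sim}
There is a uniform cube program of dimension $m$ that accepts iff the run of $P$
accepts within $L$ steps.
\end{lemma}
\begin{proof}
We claim that the assignments in Table~\ref{tab:assign} produce exactly the
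following \emph{intended} values. First, $\nm{State}(x)=\sigma_x$ for all $x$.
Second, for each $t<T$, with $b=b_j(s_t)$,
\begin{align*}
\nm{Req}_j(\pos_j(t))&=s_t, &
\nm{Go}_{j,b,i}(\pos_{j,i}(t))&=(s_t,\pos_{j+1}(t)),\\
\nm{Ans}_j(\pos_j(t))&=\sigma_{s_t}, &
\nm{Back}_{j,b,i}(\pos_{j,i}(t))&=\sigma_{s_t},
\end{align*}
where $j\le m$ on the left, and $j<m$, $i\le m$ on the right. Third,
$\nm{Cnt}_j(\pos_j(t))=(k_0,k_1)$ for $j<m$, where $k_a$ counts the $t'\le t$
with $\pre{s_{t'}}{j}=\pre{s_t}{j}$ and $b_j(s_{t'})=a$. By
Lemma~\ref{lem:collision} and the injectivity of $\pos_j$, no channel has two
intended values at one point.

Every assignment turns intended values into an intended value. For S1--S3 and R1
this is the definition of the sequences. In R2--R4 we have $x=\pos_j(t)$ for
some $t$. Then $2^{m-j}$ divides $x$ iff no earlier request has the same $j$
leading bits. Otherwise $x-1=\pos_j(t')$ for the last such request $t'$. So the
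counters are right, and the second component in R4 is $\pos_{j+1}(t)$. In R5 we
have $x'=\pos_{j,i}(t)$, and the condition forces $x=\pos_{j,i+1}(t)$. The same
holds in A3 with $x$ and $x'$ exchanged. For R6, A1, A2 and A4 we use
$\pos_{j,m}=\pos_{j+1}$, $\pos_m(t)=s_t$ and $\pos_{j,0}=\pos_j$. Hence only
intended values are produced, and the assignments are unambiguous.

We show by induction on $t$ that all intended values are produced. Suppose that
$\nm{State}(0),\dots,\nm{State}(t)$ and all values of earlier requests are
present. Then R1--R6 carry request $t$ to $\nm{Req}_m(s_t)$, since the only
values of other requests that they need are earlier counters. The value
$\nm{State}(s_t)$ is present by property~1 of Lemma~\ref{lem:once} and S2. So
A1--A4 return it along the same route to $\nm{Ans}_0(t)$. If $t+1<T$, then S3
yields $\nm{State}(t+1)$. This proves the claim.

We translate the assignments into rules. We add a rule that derives
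$\nm{goal}(x)$ if the first bit of $\nm{State}(x)$ is $1$, and the moves
$\nm{goal}(x)\leftarrow\nm{goal}(x[i{:=}1])$ for $i<m$. By property~3, the
program accepts as required. It is built from $O(m^2)$ assignments with uniform
circuits. Each predicate is named by a constant number of indices of $O(\log n)$
bits, and nested loops over these indices print the rules. Thus the program is
uniform. \qed
\end{proof}

It remains to remove the tests $x_i=1$. We use Berkowitz's observation that
negation can be replaced by counting when the number $|x|$ of ones is
known~\cite{Ber82}.

\begin{proposition}
\label{prop:monotone}
There is a uniform monotone cube program of dimension $m$ that accepts iff the
run of $P$ accepts within $L$ steps. Each of its rules has $O(\log n)$ bits.
\end{proposition}
\begin{proof}
We transform the program of Lemma~\ref{lem:sim}. For $i\le m$ and $j\le m+1$,
let $z_{i,j}(x)$ express that at least $j$ of the bits $x_0,\dots,x_{i-1}$ are
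zero. These predicates are defined by the monotone rules
\begin{align*}
z(x)&\leftarrow x_0=0, & z_{i,0}(x)&\leftarrow z(x[0{:=}0]),\\
z_{i+1,j}(x)&\leftarrow z_{i,j}(x), &
z_{i+1,j+1}(x)&\leftarrow z_{i,j}(x)\wedge x_i=0 .
\end{align*}
For $0\le k\le m$ and $i<m$, add
\[
\nm{bit}^k_{i,0}(x)\leftarrow x_i=0,\qquad
\nm{bit}^k_{i,1}(x)\leftarrow z_{m,m-k+1}(x[i{:=}0]).
\]
If $|x|=k$, then $\nm{bit}^k_{i,b}(x)$ is derivable iff $x_i=b$. Now replace
each original predicate $q$ by copies $q^0,\dots,q^m$. Replace the original
tests, conjunctions and moves, respectively, by
\begin{align*}
q^k(x)&\leftarrow\nm{bit}^k_{i,b}(x),\\
q^k(x)&\leftarrow p_0^k(x)\wedge p_1^k(x),\\
q^k(x)&\leftarrow\nm{bit}^k_{i,a}(x)\wedge p^{k-a+b}(x[i{:=}b])
  \qquad(a\in\{0,1\},\ 0\le k-a+b\le m).
\end{align*}
If $|x|=k$ and $x_i=a$, then $|x[i{:=}b]|=k-a+b$. Induction on derivations, in
both directions, therefore shows that $q^{|x|}(x)$ is derivable iff $q(x)$ was.
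The new goal predicate is $\nm{goal}^0$. The transformation works rule by rule
and adds a constant number of indices, so it preserves uniformity. \qed
\end{proof}

\section{Statistical \EL}
\label{sec:el}

Let $\Pi$ be the program of Proposition~\ref{prop:monotone}. We want to express
it with one concept name per bit of $x$. A GCI $\exists r.X\sqsubseteq X'$
prevents a successor from gaining a one, but it cannot prevent the loss of a
one. Monotonicity will make such losses harmless. Since we cannot afford a name
for each predicate of $\Pi$, the rules will be generated by a small machine.

The \emph{controller} is a Turing machine with $O(\log n)$ tape cells, which
initially hold $(P,n,w,m)$. It also has a \emph{clock} that advances by one
modulo $m$ in every step. In each step it receives a bit $a$ from a
\emph{prover} and then a bit $a'$ from a \emph{refuter}. It cannot read the
point $x$, but it can \emph{set} $x_i$ to a value or \emph{check} $x_i$. To do
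so, it writes $i$ to a fixed block of its tape and acts when the clock next
shows $i$. In all other steps its action is \emph{keep}. The controller first
sets all bits to $0$ and lets $q$ be the goal predicate. It then repeats the
following round.
\begin{enumerate}
\item Run the machine that prints $\Pi$, storing only the latest rule. After
each rule with head $q$, the prover's bit says whether to select it and go on to
step~2. If no rule is selected, idle forever.
\item For $q(x)\leftarrow x_i=0$, check $x_i$ and then idle forever. For
$q(x)\leftarrow p_0(x)\wedge p_1(x)$, let $q:=p_{a'}$, where $a'$ is the
refuter's next bit. For $q(x)\leftarrow p(x[i{:=}b])$, set $x_i$ to $b$ and let
$q:=p$.
\end{enumerate}

Let $\gamma_0$ be the initial configuration, and let $\nxt(\gamma,a,a')$ be the
configuration that follows $\gamma$. A \emph{position} is a pair $(\gamma,x)$,
where $\gamma$ is reachable from $\gamma_0$ and $x$ is a point. It \emph{fails}
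if $\gamma$ checks a bit of $x$ that is $0$. Let $x^\gamma:=x[i{:=}b]$ if
$\gamma$ sets $x_i$ to $b$, and $x^\gamma:=x$ otherwise. An \emph{$a$-successor}
of $(\gamma,x)$ is a position $(\nxt(\gamma,a,a'),x')$ with $a'\in\{0,1\}$ and
$x'\le x^\gamma$ bitwise. So the refuter may also erase ones. A set $W$ of
positions is \emph{safe} if it contains some $(\gamma_0,x)$, none of its members
fails, and each member has an $a$-successor in $W$ for both values of $a$.

\begin{lemma}
\label{lem:safe}
A safe set exists iff $\Pi$ does not accept.
\end{lemma}
\begin{proof}
Suppose that $\Pi$ does not accept. Without erasing anything, the refuter can
ensure that $q(x)$ is underivable at the start of every round. For a
conjunction, she picks an underivable premise. For a move, the premise is
underivable anyway. If a test is selected, then $x_i=1$ and the check succeeds.
The positions that occur in plays of this strategy from $(\gamma_0,0)$ form a
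safe set.

Suppose that $\Pi$ accepts. From any $(\gamma_0,x)$, the prover can ensure that
at the start of every round some atom $q(z)$ with $x\le z$ is derivable. In the
first round $x=z=0$. He selects the last rule of a derivation of $q(z)$ of least
height, and continues with the premise that the controller moves to. The
inequality survives both erasures in $x$ and setting the same bit in $x$ and
$z$. The height decreases in each round, so he eventually selects a test with
$z_i=0$. Then $x_i=0$ and the check fails. Inside a safe set the refuter could
avoid failure forever, so there is none. \qed
\end{proof}

We encode configurations by $h=O(\log n)$ bits. The clock is written in binary,
and each tape cell takes a constant number of bits, with the control state
stored at the head. The new content of a cell depends only on that cell, its
neighbours, the bits $a,a'$, and one comparison of the clock with the index
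block. Hence a circuit with $O(\log n)$ binary gates computes $\nxt$. Its inputs
$I_1,\dots,I_{h+2}$ receive a string $g=(\gamma,a,a')$, and its outputs are
$O_1,\dots,O_h$.

With $O(\log n)$ more gates, we obtain three outputs that describe the action of
the configuration $\nxt(g)$. The output $\nm{Check}$ is $1$ iff it checks a bit,
$\nm{Clear}$ is $1$ iff it sets a bit to $0$, and $\nm{Keep}$ is $1$ iff it sets
no bit. By adding a dummy configuration before $\gamma_0$, we may fix an input
$g^0$ with $\nxt(g^0)=\gamma_0$.

The KB $\K_\Pi$ has one role name $r$. Its concept names are $X_0,\dots,X_m$,
two names $\Gamma^0,\Gamma^1$ for every gate $\Gamma$ (inputs included), and
$U$, $U_0$, $U_1$, $\nm{Start}$, $\nm{Half}$, $\nm{Bot}$. For each gate $\Gamma$
that maps values $b_1,b_2$ of gates $\Gamma_1,\Gamma_2$ to $b$, it contains
\begin{equation}
\Gamma_1^{b_1}\sqcap\Gamma_2^{b_2}\sqsubseteq\Gamma^b. \label{ax:gate}
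\end{equation}
The other GCIs are, for $a,b\in\{0,1\}$,
\begin{align}
&O_j^0\sqcap O_j^1\sqsubseteq\nm{Bot},\qquad
 \exists r.I_j^b\sqsubseteq O_j^b\qquad(1\le j\le h), \label{ax:link}\\
&U\sqsubseteq\exists r.U_a,\qquad U_a\sqsubseteq U,\qquad
 U_a\sqsubseteq I_{h+1}^a, \label{ax:succ}\\
&\exists r.X_k\sqsubseteq X_{k+1}\qquad(0\le k<m), \label{ax:shift}\\
&X_m\sqcap\nm{Keep}^1\sqsubseteq X_0,\qquad
 X_m\sqcap\nm{Clear}^1\sqsubseteq\nm{Bot},\qquad
 U\sqcap\nm{Check}^1\sqsubseteq X_0, \label{ax:act}\\
&\nm{Start}\sqsubseteq U,\qquad
 \nm{Start}\sqsubseteq I_j^{g^0_j}\qquad(1\le j\le h+2). \label{ax:start}
\end{align}
The conditionals are
\begin{align*}
&(I_j^0\mid\top)\half,\qquad(I_j^1\mid\top)\half,\qquad(I_j^0\mid I_j^1)[0,0]
 \qquad(1\le j\le h+2),\\
&(\nm{Half}\mid\top)\half,\qquad(\nm{Start}\mid\nm{Half})\half,\qquad
 (\nm{Bot}\mid\top)[0,0].
\end{align*}
The elements of $U$ stand for positions. The names $X_0,\dots,X_{m-1}$ hold the
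point, rotated so that $X_0$ is the bit shown by the clock.

\begin{lemma}
\label{lem:kb}
$\K_\Pi$ is consistent iff $\Pi$ does not accept.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:safe}, it suffices to translate between models and safe sets.
Consider a model. We use its conditionals only to conclude, as in
Example~\ref{ex:half}, that
\begin{equation}
\text{$I_j^0$ and $I_j^1$ are complementary, $\nm{Bot}$ is empty, and
$\nm{Start}$ is not.}\tag{$*$}
\end{equation}
So every element $\delta$ determines an input $g(\delta)$. By~\eqref{ax:gate},
$\delta$ belongs to $\Gamma^b$ whenever $\Gamma$ has value $b$ on this input.
By~\eqref{ax:link}, the converse holds for the gates $O_j$. Suppose that
$\delta$ is in $U$ and that $\gamma:=\nxt(g(\delta))$ is reachable from
$\gamma_0$, with clock value $i$. We then say that $\delta$ \emph{represents}
the position $(\gamma,x)$ given by
\begin{equation}
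x_{(i+k)\bmod m}=1\quad\text{iff}\quad\delta\text{ is in }X_k
\qquad(0\le k<m). \label{eq:rep}
\end{equation}

We show that the represented positions form a safe set. An element of
$\nm{Start}$ represents some $(\gamma_0,x)$ by~\eqref{ax:start}. No represented
position fails, by the last GCI in~\eqref{ax:act}. Let $\delta$ represent
$(\gamma,x)$ and let $a\in\{0,1\}$. By~\eqref{ax:succ} and~\eqref{ax:link},
$\delta$ has an $r$-successor $\delta'$ in $U$ with $g(\delta')=(\gamma,a,a')$
for some $a'$. It represents a position $(\nxt(\gamma,a,a'),x')$ with clock
value $(i+1)\bmod m$. The GCIs~\eqref{ax:shift} for $k<m-1$ give $x'_l\le x_l$
for all $l\ne i$. If $x'_i=1$, then $\delta'$ is in $X_{m-1}$, so $\delta$ is in
$X_m$. By~\eqref{ax:act}, either $\gamma$ sets $x_i$ to $1$, or it sets no bit
and $x_i=1$. Hence $x'\le x^\gamma$.

Conversely, let $W$ be safe with $(\gamma_0,x^0)\in W$. Take as elements all
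pairs $(g,x)$ with $g\in\{0,1\}^{h+2}$ and $(\nxt(g),x)\in W$, and let $R$ be
their number. Put $(g,x)$ into $U$, into $U_{g_{h+1}}$, into the gate names
given by evaluating the circuit on $g$, and into the names $X_k$ prescribed
by~\eqref{eq:rep}. Write $\gamma=\nxt(g)$. For each $a$, choose an $a$-successor
$(\nxt(\gamma,a,a'),x')\in W$ of $(\gamma,x)$ and add an $r$-edge from $(g,x)$
to $((\gamma,a,a'),x')$. Interpret $X_m$ as $\exists r.X_{m-1}$ and leave
$\nm{Bot}$ empty. Then \eqref{ax:gate}--\eqref{ax:succ} hold by construction.
The GCIs \eqref{ax:shift} and~\eqref{ax:act} hold because $x'\le x^\gamma$ and
no position in $W$ fails.

Next, add $R$ copies of $(g^0,x^0)$ with the same names and the same
$r$-successors. These copies form $\nm{Start}$, so~\eqref{ax:start} holds. Let
$\nm{Half}$ consist of the $2R$ elements created so far. Finally, add for each
of them an element with the bitwise complement of its input. The new element
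belongs to the gate names given by evaluating the circuit, belongs to no other
name, and has no edges. All GCIs remain true, and now the conditionals hold as
well. \qed
\end{proof}

The KB $\K_\Pi$ is in normal form and can be computed from $(P,n,w,m)$ in time
polynomial in $n$. It has $O(\log n)$ conditionals. For an absolute constant
$c'$, it has at most $m+c'\log n$ concept names and at most $m+c'\log n$ axioms.
We can now let an algorithm reason about its own run, as in the proof of the
time hierarchy theorem~\cite{CR73}.

\begin{theorem}
\label{thm:lower}
There is a constant $c$ with the following property. For every deterministic
word RAM algorithm that decides satisfiability of statistical \EL KBs in normal
form, and for all sufficiently large $n$, there is such a KB with $n$ concept
names on which the algorithm takes at least $2^n/n^c$ steps. This KB has one
role name, $n+O(\log n)$ GCIs and $O(\log n)$ conditionals, each with interval
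$[0,0]$ or $\half$.
\end{theorem}
\begin{proof}
Put $m:=n-\lceil c'\log n\rceil$. Let $\K(P,n,w)$ be the KB $\K_\Pi$ for
$(P,n,w,m)$, padded to exactly $n$ concept names by $O(\log n)$ GCIs
$A\sqsubseteq A$. It has the stated form. By Proposition~\ref{prop:monotone} and
Lemma~\ref{lem:kb}, it is consistent iff the run of $P$ does not accept within
$L$ steps.

Let $\mathfrak A$ be the given algorithm and $\kappa$ its constant. Consider the
following program $P_0$. With $P$, $n$ and $w$ in its registers, it computes
$\K(P,n,w)$ and brings memory and registers into the initial state of
$\mathfrak A$ for this input. It then continues as $\mathfrak A$, and accepts
iff $\mathfrak A$ reports consistency. The preparation takes $n^{O(1)}$ steps
and cells.

Let $w:=\kappa n$ and $\K:=\K(P_0,n,w)$. For large $n$, the code of $P_0$ has at
most $\log n$ bits, $m\ge3$ and $w\le n^2$, so $\K$ is defined. Moreover, the
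preparation fits into memory, and $|\K|\le2^n$. Thus $w$ is the word length of
$\mathfrak A$ on $\K$, and the run of $P_0$ accepts iff $\K$ is consistent. If
this run halted within $L$ steps, it would accept iff it did not accept. Hence
$\mathfrak A$ takes at least $L-n^{O(1)}$ steps on $\K$. Since
\[
L\ge\frac{2^n}{4n^{c'}(\kappa n+1)}-2,
\]
the claim holds with $c:=c'+2$. \qed
\end{proof}

In particular, for no $\varepsilon>0$ can the bound of Theorem~\ref{thm:upper}
be improved to $(2-\varepsilon)^n\cdot|\K|^{O(1)}$. For entailment, it does not
help to know that the KB is consistent, or to ask only for approximate bounds.
The construction also applies to classical \ALC.

\begin{corollary}
For each of the following tasks, every deterministic word RAM algorithm needs
$2^n/n^{O(1)}$ steps in the worst case, on inputs in normal form with $n$
concept names, one role name and size polynomial in $n$.
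\begin{enumerate}
\item Given a consistent statistical \EL KB and a concept name $Q$ such that the
p-entailed interval for $(Q\mid\top)$ is $[0,0]$ or $[0,1]$, decide which it is.
\item Decide whether a concept name is satisfiable with respect to an \ALC TBox.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first task, replace $(\nm{Half}\mid\top)\half$ in $\K_\Pi$ by
$(\nm{Half}\mid Q)\half$, for a new name $Q$. Two elements with complementary
inputs, which belong only to their gate names, form a model in which $Q$ is
empty. A model in which $Q$ is not empty satisfies $(*)$, and then $\Pi$ does
not accept. If $\Pi$ does not accept, we take the model from Lemma~\ref{lem:kb}
and let $Q$ be the whole domain. So the interval is $[0,0]$ if $\Pi$ accepts,
and $[0,1]$ otherwise.

For the second task, replace the conditionals of $\K_\Pi$ by Boolean GCIs which
say that $I_j^0$ and $I_j^1$ are complementary and that $\nm{Bot}$ is empty. By
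the proof of Lemma~\ref{lem:kb}, $\nm{Start}$ is satisfiable iff $\Pi$ does not
accept. In both cases the proof of Theorem~\ref{thm:lower} applies, with $c'$
increased if necessary. \qed
\end{proof}

\section{Related Work}

The closest results are the {\sc ExpTime} upper bound of Baader and
Ecke~\cite{BE17} and the matching hardness result of Bednarczyk~\cite{Bed21}.
The upper bound was extended to local cardinality constraints and to query
entailment in~\cite{BBR20}. Lutz and Schr\"oder~\cite{LS10} had earlier treated
a type~1 logic with arbitrary distributions on the domain. These works classify
problems up to polynomial reductions. We are not aware of earlier bounds that
determine the base of the exponential for Statistical \EL or \ALC.

Our algorithm shares with~\cite{BE17} the combination of type
elimination~\cite{Pra79} and linear inequalities. Passing to a dual program with
few variables is known from probabilistic satisfiability~\cite{GKP88}, and
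Lemma~\ref{lem:balanced} is a step of facial reduction~\cite{BW81}. The
dimension argument shows that $d+1$ linear programs decide satisfiability, even
though exponentially many types may be removed between two of them.

Bednarczyk reduces from \EL with atomic negation~\cite{BBL05} and applies the
conditionals of Example~\ref{ex:half} to every concept name. This doubles the
number of names, and so it would halve the exponent of any lower bound
transferred along the reduction. We use the same conditionals, but only for
$O(\log n)$ control bits.

Heath, Kolesnikov and Ostrovsky~\cite{HKO23} and Heath~\cite{Hea23} showed that
circuits with cycles simulate RAMs with polylogarithmic overhead. The tree of
read-once records and the online radix routing in Section~\ref{sec:cube} follow
their work, in particular~\cite{Hea23}. What we need in addition is that the
circuit can be navigated in place, with one $m$-bit string that may lose ones
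and $O(\log n)$ further bits. Our prover--refuter game follows the usual
simulation of deterministic time by alternating space~\cite{CKS81}.
Diagonalization has given unconditional lower bounds for other concrete
problems, including pebble games~\cite{AIK84,Ber13} and, on multitape Turing
machines, pushdown reachability~\cite{BM26}.

\section{Conclusions}

For KBs in normal form with $n$ concept names, the deterministic word RAM
complexity of reasoning in Statistical \EL and Statistical \ALC is $2^n$, up to
factors polynomial in the input size. Adding conditionals to \ALC therefore does
not change the exponent. In contrast, logarithmically many conditionals take \EL
from polynomial time to the full cost of \ALC.

Two questions remain open. Our diagonal argument does not apply to randomized
algorithms, and we do not know whether these can be faster. Moreover,
Lemma~\ref{lem:closed} uses that the type of an element constrains the names of
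its successors from one side only. With inverse roles this is no longer true,
and it would be interesting to know the optimal base in that case.

\end{document}
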